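# On the layered nearest neighbour estimate for singular designs: a critical logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biau and Devroye proved that the layered nearest neighbour (LNN) estimate in $\mathbb R^d$, $d\ge2$, is consistent when $X$ has a density, the response is bounded and the regression function is almost everywhere continuous. We study how far the density assumption can be weakened. For $X$ in the unit cube, let $M(k)$ be its largest average density over dyadic cubes of side $2^{-k}$. Given any nondecreasing $\varphi\ge2$ with $\varphi(k)/k$ unbounded, we construct a classification problem with $M\le\varphi$ whose classes are separated by a slab, and on which the error probability of the LNN rule tends to $1$ along a subsequence. Conversely, if $M(k)=o(k/\log^3k)$, the estimate is consistent for every bounded response. Thus, among the conditions "small cubes of side $t$ have mass $O(t^d\log^\gamma(1/t))$", the exponent $\gamma=1$ is critical in every dimension $d\ge2$. A second example shows that absolute continuity with respect to a Hausdorff measure with gauge $\zeta$, where $\zeta(t)/t^d\uparrow\infty$ as $t\downarrow0$, never suffices.

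## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^d\times\mathbb R$, $d\ge2$. Write $\mu$ for the law of $X$ (the *design*) and $r(x)=\mathbb E[Y|X=x]$. Let $R(x,y)$ be the closed hyperrectangle with opposite corners $x$ and $y$. We call $X_i$ a *layered nearest neighbour* (LNN) of $x$ when it is the only observation in $R(x,X_i)$. With $\mathcal L_n(x)$ the set of LNN and $L_n(x)$ its size, the LNN estimate is
$$r_n(x)=\frac1{L_n(x)}\sum_{X_i\in\mathcal L_n(x)}Y_i .$$
For $Y\in\{0,1\}$, the LNN rule is $g_n=\mathbf 1_{[r_n\ge1/2]}$.

The rule appears in Devroye, Györfi and Lugosi [5, Problem 11.6], and Lin and Jeon [8] showed that fully grown random forests are weighted versions of it. For uniform designs, the order $(\log n)^{d-1}$ of $L_n$ comes from the theory of maxima (Barndorff-Nielsen and Sobel [2]). Biau and Devroye [3] extended the asymptotics of $\mathbb EL_n(x)$ to almost everywhere continuous densities. They also proved that $r_n$ is $L_p$-consistent if $X$ has a density, $Y$ is bounded and $r$ is almost everywhere continuous. The Gaussian approximations of Shi et al. [10] assume a density as well.

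Some condition on $\mu$ is needed. As noted in [3], a design on the diagonal of the square leaves only two LNN, so that the variance does not vanish. That design is one-dimensional, however, and we know of no result for the singular designs between it and the densities.

From now on, $X$ takes values in $[0,1)^d$. A *cube of level $k$* is a half-open dyadic cube of side $2^{-k}$. We measure singularity by
$$M_\mu(k)=2^{dk}\max\{\mu(Q):Q\text{ a cube of level }k\}.$$
This function is nondecreasing, and it is bounded exactly when $\mu$ has a bounded density. Our results are as follows.

- For every nondecreasing $\varphi\ge2$ with $\varphi(k)/k$ unbounded, some design with $M_\mu\le\varphi$ makes the LNN rule err with probability tending to $1$ along a subsequence (Theorem 3.2). The labels are noise-free and the classes are separated by a slab. The design can have full dimension, and the failure is due to bias alone.
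- If $M_\mu(k)=o(k/\log^3k)$, then $L_n(X)$ has order $(\log n)^{d-1}$ in probability (Theorem 2.1). Moreover, $r_n$ is consistent for all bounded $Y$, with no continuity assumption (Theorem 3.1).
- The bound on $\mu$ has to be uniform. Adding a small absolutely continuous component can destroy consistency, however slowly $M_\mu$ tends to infinity (Theorem 4.1).

In particular, $M_\mu(k)=O(k^\gamma)$ guarantees consistency if $\gamma<1$ and does not if $\gamma>1$. We do not decide the range between $k/\log^3k$ and $k$, which includes $\gamma=1$. Theorem 3.1 complements the theorem of [3] without containing it, since an unbounded density may violate our hypothesis.

Several ideas are borrowed. Two facing antichains are the classical source of many empty rectangles (Alon, Füredi and Katchalski [1]). Singular measures built in stages defeat ordinary nearest neighbour rules in infinite dimension (see Cérou and Guyader [4]). The hyperbolic regions of Section 4 go back to Bohr and Saks [9]. We iterate one-dimensional maximal inequalities as in Jessen, Marcinkiewicz and Zygmund [7] and in the theory of Solyanik estimates (see [6]). Lemma 5.3 is a form of the principle that porosity at many scales forces concentration (see Shmerkin [11]).

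Throughout, $m=d-1$, $x=(x',x_d)$, $e_l$ is the $l$-th unit vector and $\lambda$ is Lebesgue measure. Constants $C$ depend only on $d$ unless we say otherwise. Technical lemmas are collected in Section 5.

## 2 The number of LNN

**Theorem 2.1** *(a) If $\log M_\mu(k)=o(k)$, then for every $\varepsilon>0$ there is $c>0$ such that $\mathbb P(L_n(X)\ge c(\log n)^{d-1})\ge1-\varepsilon$ for all large $n$.*

*(b) If $M_\mu(k)=o(k/\log^3k)$, then $L_n(X)=O_{\mathbb P}((\log n)^{d-1})$.*

In this section and in Section 3.1, set $k=\lceil3\log_2n\rceil$ and $M=M_\mu(k)$. Replace each of $X,X_1,\dots,X_n$ by an independent uniform point of its cube of level $k$, keeping the responses. This *smoothed sample* has a density $f\le M$. When $\log M=o(k)$, Lemma 5.1 shows that the indices of the LNN are unchanged with probability tending to $1$. We may therefore work with the smoothed sample, and we let $\mu_f$ denote its law.

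The main estimate is the following.

**Proposition 2.1** *Suppose that $M=o(k/\log^3k)$. In the smoothed sample there is a random set $\mathcal L_n^\circ\subset\mathcal L_n(X)$ such that:*

1. *$L_n(X)-|\mathcal L_n^\circ|=o_{\mathbb P}(k^m)$;*
2. *$\mathbb E\sum_{X_i\in\mathcal L_n^\circ}\psi(X_i)\le Ck^m\int\psi f$ for every measurable $\psi\ge0$;*
3. *for fixed $a>0$, the expected number of points of $\mathcal L_n^\circ$ whose first coordinate differs from that of $X$ by more than $a$ is $O(k^{m-1})$.*

**Proof of Proposition 2.1** By reflection, it is enough to treat the LNN that exceed $X$ in every coordinate. We take $n$ so large that $M\le k$, and extend $f$ by zero outside the unit cube.

*Step 1: pruning.* Choose $N=N_n$ with $M/N\to0$ and $N\log^3k/k\to0$. Let $A_l^t\psi(x)=t^{-1}\int_0^t\psi(x+se_l)\,ds$. Put $f_0=f$ and
$$f_{j+1}=f_j\,\mathbf 1\big[A_l^tf_j\ge M/N\text{ for all }l\le m,\ 0<t\le1\big].$$
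Apply Lemma 5.2 on each line, with $a=\mathbf 1_{[0,2]}$, $b=f_j$ and $z=N/M$. It gives $\int(f_j-f_{j+1})\le2mM/N$. Set $\bar f=f_m$ and call $x$ *retained* if $\bar f(x)>0$. Then $X$ is retained with probability tending to $1$.

Since $f_{j+1}\le M$, we have $A_l^tf_j\ge f_{j+1}/N$ everywhere. Hence, for $J\subset\{1,\dots,m\}$ and $t_l\in(0,1]$,
$$\Big(\prod_{l\in J}A_l^{t_l}\Big)f\ge N^{-|J|}\bar f.\tag{1}$$

*Step 2: words.* Let $D_{l,i}$ be the operator that averages over dyadic intervals of length $2^{-i}$ in direction $l$. A *word* $\tau$ is a sequence of letters $(l,i)\in\{1,\dots,m\}\times\{1,\dots,k\}$ with distinct directions $l$. There are at most $(mk)^j$ words of length $j$. Put $D_\tau=\prod D_{l,i}$ and $e_\tau=\sum2^{-i}e_l$, both over the letters of $\tau$. The sets over which $D_\tau$ averages are the *$\tau$-cells*.

We define sets $G_\tau$ and functions $v_\tau=D_\tau(\bar f\mathbf 1_{G_\tau})$ recursively. Start with $G_\emptyset=\mathbb R^d$. If $\tau'$ is $\tau$ followed by $(l,i)$, let $G_{\tau'}$ consist of those $x\in G_\tau$ for which
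$$D_{l,i}v_\tau(x+2^{-i}e_l)\ge\tfrac1{32}D_{l,i}v_\tau(x).\tag{2}$$
The indicator of (2) is constant on $\tau'$-cells, so $v_{\tau'}$ is this indicator times $D_{l,i}v_\tau$. Therefore $v_{\tau'}\le32\,D_{l,i}v_\tau(\cdot+2^{-i}e_l)$, and by induction
$$v_\tau\le32^{|\tau|}D_\tau\bar f(\cdot+e_\tau).\tag{3}$$

For a direction $l\le m$ absent from $\tau$, let $b_{\tau,l}(x)$ count the $i\le k$ for which (2) fails. This function is constant on $\tau$-cells. Lemma 5.3, applied to $v_\tau$ on lines in direction $l$, gives
$$\int_{G_\tau}\bar f\,e^{\beta b_{\tau,l}}=\int v_\tau\,e^{\beta b_{\tau,l}}\le5M .$$
Take $\Lambda=(m+1)\beta^{-1}\log k$. By Markov's inequality and a union bound, outside a set of $\bar f$-mass $O(1/k)$,
$$b_{\tau,l}(x)\le\Lambda\quad\text{for all }\tau\text{ with }x\in G_\tau\text{ and all }l\le m\text{ absent from }\tau.\tag{4}$$

*Step 3: shapes.* A pair $x<y$ has *shape* $\theta\in\{1,\dots,k\}^m$ if $2^{1-\theta_l}\le y_l-x_l<2^{2-\theta_l}$ for all $l\le m$. The expected number of $X_i>X$ such that $(X,X_i)$ has no shape is at most $nmM2^{1-k}\to0$.

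Given $x$ and $\theta$, start from the empty word and append letters $(l,\theta_l)$ for as long as this can be done while keeping $x\in G_\tau$. Always use the smallest admissible $l$. Call $\theta$ *regular at $x$* if the final word has length $m$. If $X$ is retained, let $\mathcal L_n^\circ$ consist of the LNN whose shape is regular at $X$. Otherwise let it be empty.

Let $(x,y)$ have shape $\theta$ and put $V=2^{-\theta_1-\dots-\theta_m}$. Let $\tau$ be any word made of letters $(l,\theta_l)$. Write $T$ for its set of directions and $J=\{1,\dots,m\}\setminus T$. The interval $[x_l,y_l]$ contains $[x_l,x_l+2^{-\theta_l}]$. It also contains the dyadic interval of length $2^{-\theta_l}$ that follows the one containing $x_l$. Use the former for $l\in J$ and the latter for $l\in T$. Then (1) and (3) give
$$\mu_f(R(x,y))\ge32^{-m}N^{-|J|}\,V\int_{x_d}^{y_d}v_\tau(x',s)\,ds.\tag{5}$$

*Step 4: regular shapes.* Fix $y$, $\theta$ and a word $\tau$ of length $m$ with letters $(l,\theta_l)$. If $(x,y)$ has shape $\theta$, then $x'$ lies in one of at most $3^m$ dyadic boxes with sides $2^{-\theta_l}$. At height $s$, the integral of $\bar f\mathbf 1_{G_\tau}$ over such a box is $Vv(s)$, where $v(s)$ is the value of $v_\tau$ there. By (5) with $J=\emptyset$, each box contributes at most
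$$n\int_{-\infty}^{y_d}Vv(s)\exp\Big(-(n-1)32^{-m}V\int_s^{y_d}v\Big)ds\le C$$
to the integral
$$n\int_{G_\tau}\mathbf 1_{[(x,y)\text{ has shape }\theta]}\big(1-\mu_f(R(x,y))\big)^{n-1}\bar f(x)\,dx .$$
Multiply by $\psi(y)f(y)$, integrate, and sum over the $m!$ words and $k^m$ shapes. This proves statement 2. Statement 3 follows in the same way, since it involves only boundedly many values of $\theta_1$.

*Step 5: other shapes.* Fix a word $\tau$ with letters $(l,\theta_l)$, $l\in T$, and suppose that $j=|J|\ge1$. Apply to $f$ the one-dimensional Hardy–Littlewood maximal operators in the directions of $J$, and let $f^*$ be the restriction of the result to the unit cube. Each operator has norm at most $Cp/(p-1)$ on $L^p$. Taking $p/(p-1)=\log k$, and using $\|f\|_p\le M^{1/\log k}\le e$, we get $\|f^*\|_1\le C(\log k)^j$. Define
$$\rho_\tau(x)=\sum_{a\in\{0,\dots,4\}^T}D_\tau f^*\Big(x+\sum_{l\in T}a_l2^{-\theta_l}e_l\Big),\qquad Z_\tau(x)=\sup_{t>x_d}\frac{\int_{x_d}^t\rho_\tau(x',s)\,ds}{\int_{x_d}^tv_\tau(x',s)\,ds},$$
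with $0/0=0$. Neither function involves $(\theta_l)_{l\in J}$, and both are constant on $\tau$-cells.

Consider any choice of $(\theta_l)_{l\in J}$ and any $x$ in the unit cube. At height $s$, the integral of $f(y',s)$ over the $y'$ that give shape $\theta$ is at most $4^mV\rho_\tau(x',s)$. Thus, if $0<Z_\tau(x)<\infty$, (5) bounds the expected number of LNN of $x$ with shape $\theta$ by
$$4^mnV\int_{x_d}^\infty\rho_\tau(x',t)\exp\Big(-\frac{(n-1)V}{32^mN^jZ_\tau(x)}\int_{x_d}^t\rho_\tau(x',s)\,ds\Big)dt\le CN^jZ_\tau(x).\tag{6}$$
If $Z_\tau(x)=0$, this expected number is zero.

Lemma 5.2, applied in direction $d$, yields
$$\int_{G_\tau}\bar f\,\mathbf 1_{[Z_\tau>z]}=\int v_\tau\mathbf 1_{[Z_\tau>z]}\le\frac{\|\rho_\tau\|_1}z\le\frac{C(\log k)^j}z .$$
This has two consequences. First, there are $O(k^{m-1})$ words of length less than $m$. So, outside a set of $\bar f$-mass $o(1)$,
$$Z_\tau(x)\le k^m\quad\text{for all such words with }x\in G_\tau.\tag{7}$$
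Second, $\int_{G_\tau}\bar f\min(Z_\tau,k^m)\le C(\log k)^{j+1}$.

Suppose that $x$ is retained and satisfies (4) and (7). If the procedure of Step 3 stops at $\tau$, then $x\in G_\tau$ and (2) fails for $(l,\theta_l)$ for every $l\in J$. By (4), at most $\Lambda^j$ shapes lead to $\tau$. We sum (6) over these shapes, integrate against $\bar f$, and sum over $\tau$. The result is at most
$$C\sum_{j=1}^mk^{m-j}(\Lambda N)^j(\log k)^{j+1}\le Ck^m\log k\sum_{j=1}^m\Big(\frac{N\log^2k}k\Big)^j=o(k^m).$$
This proves statement 1. ■

**Proof of Theorem 2.1** Part (b) follows from statements 1 and 2 with $\psi=1$.

For (a), fix an integer $s\ge1$ and let $\ell=\lfloor\log_2n/(2m)\rfloor$. For $\theta\in\{1,\dots,\ell\}^m$, cut the cube into *columns*, whose bases are the dyadic boxes with sides $2^{-\theta_l}$. Each base has volume $V=2^{-\sum\theta_l}$, and there are at most $\sqrt n$ columns. Among the $n+1$ points, the *successor* of a point is the next one above it in its column. The successor $S_\theta$ of $X$ is an LNN of $X$. By exchangeability, it exists with probability at least $1-n^{-1/2}$.

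Say that $\theta$ *fails* if $S_\theta$ does not exist, or if for some $l\le m$ the $l$-th coordinates of $X$ and $S_\theta$ share a dyadic interval of length $2^{-\theta_l-s}$. Fix $l$, and put
$$F_\theta=\Big(\prod_{j\le m}D_{j,\theta_j}\Big)f,\qquad F=F_\theta,\qquad F'=F_{\theta+se_l},\qquad B=\{F'>8F\}.$$
Given $X=x$, the probability that $S_\theta$ lies outside $B$ and shares the interval in direction $l$ is
$$n\int_{x_d}^12^{-s}V\,(F'\mathbf 1_{B^c})(x',t)\Big(1-V\int_{x_d}^tF(x',u)\,du\Big)^{n-1}dt\le8\cdot2^{-s}.$$

The successor map is injective, so exchangeability gives $\mathbb P(S_\theta\in B)\le\mu_f(B)=\int_BF'$. The function $u\log u-u+1$ is nonnegative, and it exceeds $u$ for $u>8$. Hence
$$\int_BF'\le\int F'\log\frac{F'}F=\int F'\log F'-\int F\log F .$$
All these entropies lie in $[0,\log M]$, so the sum of the right-hand side over $\theta_l$ is at most $s\log M=o(\ell)$.

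The expected proportion of failing $\theta$ is therefore at most $8m2^{-s}+o(1)$. With probability at least $1-16m2^{-s}-o(1)$, at least half of them do not fail. A given observation equals $S_\theta$ for at most $s^m$ non-failing $\theta$, because its position relative to $X$ confines each $\theta_l$ to $s$ values. Thus $L_n(X)\ge\ell^m/(2s^m)$ on that event. It remains to take $s$ large. ■

## 3 LNN regression estimation

### 3.1 Consistency

**Theorem 3.1** *Assume that $M_\mu(k)=o(k/\log^3k)$ and that $Y$ is bounded. Then $\mathbb E|r_n(X)-r(X)|^p\to0$ for all $p\ge1$. If $Y\in\{0,1\}$, the rule $g_n$ is Bayes risk consistent.*

**Proof of Theorem 3.1** By boundedness, convergence in probability suffices. Let $\tilde X,\tilde X_i$ be the smoothed points, and let $\tilde r$ be their regression function. It is the $\mu$-average of $r$ on each cube of level $k$. Given $\delta>0$, choose a continuous $\chi$ on $[0,1]^d$ with $\int|r-\chi|\,d\mu<\delta$. For large $n$, we have $\int|\tilde r-\chi|f<2\delta$ and $\mathbb E|\chi(\tilde X)-r(X)|<2\delta$.

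With probability tending to $1$, $r_n(X)-\chi(\tilde X)$ is the average, over the LNN in the smoothed sample, of
$$\big(Y_i-\tilde r(\tilde X_i)\big)+(\tilde r-\chi)(\tilde X_i)+\big(\chi(\tilde X_i)-\chi(\tilde X)\big).$$
Fix $\varepsilon>0$. By Theorem 2.1(a), there is $c>0$, independent of $\delta$, such that $L_n\ge ck^m$ with probability at least $1-\varepsilon$ for large $n$. We work on this event.

Given the smoothed points, the average of the first term is centred and has variance $O(1/L_n)$. By statements 1 and 2 of Proposition 2.1, the average of the second is bounded in absolute value by $o_{\mathbb P}(1)$ plus a variable of mean at most $2C\delta/c$.

Statements 1 and 3 apply with any coordinate in the role of the first. Hence, for every $a>0$, only $o_{\mathbb P}(k^m)$ LNN lie at distance more than $a$ from $\tilde X$. By uniform continuity, the average of the third term is $o_{\mathbb P}(1)$.

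Now let $\delta\to0$ and then $\varepsilon\to0$. The claim on $g_n$ follows from the usual plug-in inequality [5, Chapter 2]. ■

**Remark** For a singular design covered by the theorem, let the binary digits of the coordinates be independent fair bits, except that the first two coordinates share their digits in positions $4,16,64,\dots$. The marginals are uniform and $M_\mu(k)\le\sqrt k$ for $k\ge1$.

### 3.2 A separable problem on which the rule fails

**Theorem 3.2** *Let $d\ge2$, and let $\varphi\ge2$ be nondecreasing with $\limsup_k\varphi(k)/k=\infty$. There is a pair $(X,Y)$, with $Y$ uniform on $\{0,1\}$ and $M_\mu\le\varphi$, such that the last coordinate of $X$ is at most $1/4$ when $Y=0$ and at least $3/4$ when $Y=1$, and such that along some sequence $n_s\to\infty$,*
$$|r_{n_s}(X)-r(X)|\to1\quad\text{and}\quad\frac{L_{n_s}(X)}{(\log n_s)^{d-1}}\to\infty\quad\text{in probability.}$$
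*In particular, $\mathbb P(g_{n_s}(X)\ne Y)\to1$, although the Bayes risk is $0$.*

Here $r$ has an infinitely differentiable version. If $\varphi$ grows polynomially, then $\mu$ vanishes on all sets of Hausdorff dimension less than $d$.

A *profile* assigns a nondegenerate interval $I(x')\subset[0,1]$ to each $x'\in[0,1)^m$, and is constant on the cubes of some level $k_0$. Its *height* is $H=\max1/|I(x')|$. To a profile we attach the following pair. Take $X'$ uniform, $U$ uniform on $I(X')$, and an independent fair bit $Y$, and set
$$X=\big(X',(U+3Y)/4\big).$$
The density of $X$ is at most $2H$.

We next describe how to *refine* a profile. Let $k\ge k_0$ and $h=2^{-k}$. Let $q$ and $1/\delta$ be powers of $2$ with $\delta q\ge1$ and $3m\delta<1$. Cut $[0,1)^m$ into *blocks* of side $h$, and each block into $q^m$ congruent *cells*, indexed by $a\in\{0,\dots,q-1\}^m$.

The *rank* of a cell is $a_1+\dots+a_m$. A cell is *inner* if $\delta q\le a_l<(1-\delta)q$ for all $l$. Let $N_t$ be the number of inner cells of rank $t$ in a block. A rank $t$ is *active* if $N_t\ge\delta q^{m-1}$, and a cell is active if it is inner and has an active rank. The proportion of inactive cells is at most $3m\delta$. The sequence $(N_t)$ is a convolution of indicators of integer intervals, hence log-concave. So the active ranks form an interval.

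In a block with interval $I$, cut $I$ into consecutive subintervals $I_t$, one for each active rank. Their lengths are proportional to $N_t$, and they *descend* as $t$ increases. The refined profile equals $I_t$ on active cells of rank $t$, and $I$ on inactive cells.

The refined height is at most $Hq/\delta$. Given the block, $U$ is still uniform on $I$. Hence the old and new pairs agree at level $k$, in the sense of Section 5.

**Lemma 3.1** *Fix a profile and $\varepsilon\in(0,1)$. There are $\delta,B>0$ such that the following holds for all large $k$. Let $q$ be the power of $2$ in $[Bk,2Bk)$, and let $n=\delta(q/h)^m$. Under the refined profile, with probability at least $1-\varepsilon$, we have $L_n(X)\ge(\log n)^m/\varepsilon$, and the proportion of LNN of $X$ with label $Y$ is at most $\varepsilon$.*

**Proof of Lemma 3.1** We condition on $Y=0$; the other case follows by reflecting all coordinates. A cell receives $\delta$ observations on average, and a block receives $w=\delta q^m$. For large $k$, $\log n\le2mk$.

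*LNN with label 1.* Consider the cells of the block of $X$ whose index exceeds that of $X$ in every coordinate. Their proportion converges in law to a product of $m$ independent uniform variables. So there is $\xi=\xi(\varepsilon,d)>0$ such that, for large $k$, it exceeds $\xi$ with probability at least $1-\varepsilon/5$. When it does, these cells contain at least $\xi w/4$ observations with label $1$, with probability $1-o(1)$.

Call one of the $n+1$ points *clean* if its cell is active and contains none of the others. The point $X$ is unclean with probability at most $(3m+1)\delta$. The expected number of unclean observations in its block, outside its cell, is at most $(3m+1)\delta w$.

If $X$ is clean, every clean observation $X_i$ with label $1$ in the cells just considered is an LNN. Indeed, suppose that another observation $X_j$ lies in $R(X,X_i)$. Its cell lies between those of $X$ and $X_i$ and differs from both. That cell is thus inner, has a strictly intermediate rank, and is active. It follows that $U>U_j>U_i$. If $Y_j=0$, then $X_j$ lies below $X$ in the last coordinate. If $Y_j=1$, it lies above $X_i$. Both cases are impossible.

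*LNN with label 0 in the same block.* Suppose that the cell of $X$ is active. Set aside the inactive cells, and those whose rank or one of whose indices is at distance less than $\delta q$ from that of $X$. They contain at most $(5m+2)\delta w$ observations on average.

Let $X_i$ have label $0$ and lie in one of the remaining cells. Consider the cells whose index is within sup-distance $\delta q/(4m)$ of the midpoint of the indices of $X$ and $X_i$. For large $q$, there are at least $(\delta q/(4m))^m$ of them. All their indices and ranks are strictly intermediate, so any point with label $0$ in them belongs to $R(X,X_i)$. Thus $X_i$ is an LNN with probability at most $\exp(-c\,q^m)$, where $c=c(\delta,d)>0$. These cells contribute $o(1)$ LNN on average.

*LNN with label 0 in other blocks.* We use the coordinates $(x',u)$, and write $\pi$ for the law of $(X',U)$. Let $Q$ be the cube of level $k_0$ containing $X'$, and let $I$ be its interval in the original profile. Choose $\kappa$, a power of $1/2$, such that $(X',U)$ is at distance at least $\kappa$ from the boundary of $Q\times I$ with probability at least $1-\varepsilon/5$. For $h\le\kappa$, refinement does not change this probability. Fix such a point $x$ in an active cell.

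Suppose that the block of $y$ is $j\ge1$ positions away from that of $x$ in direction $l$. Between $x_l$ and $y_l$ lie at least $j$ margins of width $\delta h$, in which no cell is inner. At least $\min(j,\kappa/h)\ge\kappa j$ of them are within distance $\kappa$ of $x_l$. Over these margins, the density of $\pi$ in $Q\times I$ is at least $1$. Therefore
$$\pi(R(x,y))\ge\delta\kappa^dhj\prod_{i\ne l}|y_i-x_i|,$$
where the product has $m$ factors.

Next, integrate the density of $\pi$ across one block in direction $l$, with the other coordinates fixed. Inactive cells contribute at most $hH$. The active cells on this line have distinct ranks, so at most one contributes, and it gives at most $(h/q)(Hq/\delta)$. The total is at most $2hH/\delta$.

Finally, for $z>0$,
$$\int_{[0,1]^m}e^{-zy_1\cdots y_m}dy=\int_0^1e^{-zt}\frac{\log^{m-1}(1/t)}{(m-1)!}dt\le\frac Cz\log^{m-1}(2+z).$$
Combining the last three estimates, we see that the expected number of LNN with label $0$ in other blocks is at most
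$$C_1'\sum_{j\le1/h}\frac{(\log n)^{m-1}}j\le C_1k^m .$$
The constants $C_1',C_1$ depend on $H,\kappa,\delta,d$, but not on $B$.

*Conclusion.* Given $\delta$, take $B$ so large that $C_1k^m\le\delta w$ and $\xi w/8\ge(2mk)^m/\varepsilon$. This is possible since $w\ge\delta B^mk^m$. Let $W$ be the number of LNN with label $0$, plus the number of unclean observations counted above. On the event that $X$ is active and away from the boundary, the mean of $W$ is at most $(8m+4)\delta w+o(1)$.

Choose $\delta$ so small that $X$ is unclean with probability at most $\varepsilon/5$, and that Markov's inequality gives $W\le\varepsilon\xi w/8$ on that event, outside probability $\varepsilon/5$. Then, with probability at least $1-\varepsilon$, there are at least $\xi w/8$ LNN with label $1$ and at most $\varepsilon\xi w/8$ with label $0$. ■

**Proof of Theorem 3.2** Replacing $\varphi(k)$ by $\min(\varphi(k),k^2+2)$, we may assume that $\varphi(k)\le k^2+2$. Start with the profile $I\equiv[0,1]$, for which $M_\mu\le2$, and with $n_0=1$.

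At stage $s\ge1$, apply Lemma 3.1 with $\varepsilon=1/(s+1)$ to the current profile, of height $H$. Since $\varphi(k)/k$ is unbounded, we can choose an arbitrarily large level $k_s$ with
$$\varphi(k_s)\ge4HBk_s/\delta,\qquad d(n_{s-1}+1)^2\varphi(k_s)2^{-k_s}\le1/s .$$
We take the levels increasing, and let $n_s$ be the sample size given by the lemma. The new design has the old masses at levels $k\le k_s$, and its density is at most $2Hq/\delta\le\varphi(k_s)$. Thus $M_\mu\le\varphi$ at every stage.

By Lemma 5.1(b), there is a limit pair that agrees with the pair of stage $s$ at level $k_{s+1}$, for every $s$. It inherits the bound $M_\mu\le\varphi$ and the separation of the classes, so $r(X)=Y$. By Lemma 5.1(a), the conclusion of Lemma 3.1 holds for it at sample size $n_s$, with probability at least $1-2/(s+1)$. ■

## 4 Conditions on null sets

Having a density is a condition on null sets, whereas Theorem 3.1 uses a uniform bound. It is natural to ask whether the uniform bound can be traded for absolute continuity with respect to a suitable Hausdorff measure. It cannot.

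**Theorem 4.1** *Let $d\ge2$ and $\alpha\in(0,1)$, and let $\varphi\ge1$ be nondecreasing and unbounded. There are a compact Lebesgue-null set $F$ and a pair $(X,Y)$, with $Y=\mathbf 1_{[X\notin F]}$ and $0<\mathbb P(Y=1)\le\alpha$, such that:*

1. *given $Y=0$, the law $\pi$ of $X$ satisfies $M_\pi\le\varphi$;*
2. *given $Y=1$, $X$ has a density;*
3. *$\mathbb P(g_{n_s}(X)\ne Y\mid Y=0)\to1$ along some sequence $n_s\to\infty$.*

The regression function $\mathbf 1_{F^c}$ is $\lambda$-almost everywhere continuous. So only the density assumption of [3] is violated.

**Corollary 4.1** *Let $\zeta$ be a Hausdorff gauge with $\zeta(t)/t^d\uparrow\infty$ as $t\downarrow0$. The LNN rule is inconsistent for some noise-free problem whose design is absolutely continuous with respect to the Hausdorff measure $\mathcal H^\zeta$.*

To see this, take $\varphi(k)=\max(1,2^{dk}\zeta(2^{-k}))$. Both $\pi$ and $\lambda$ then give mass $O(\zeta(t))$ to sets of small diameter $t$.

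**Proof of Theorem 4.1** We may assume that $\varphi(k)\le1+\sqrt k$. We construct decreasing sets $F_s$, each a finite union of closed dyadic cubes, and write $\pi_s$ for the uniform law on $F_s$. Start with $F_0=[0,1]^d$ and $n_0=1$, and put $c_0=2^{-d-5}$.

At stage $s$, let $p_s=\alpha2^{-s}/n_{s-1}$ and choose $\eta\le1/2$ with $p_s\eta^{-m}\ge s^2$. Take $k_s$ larger than the previous levels, such that $F_{s-1}$ is a union of closed cubes of level $k_s$, say $b$ of them, and
$$\varphi(k_s)\ge\frac1{c_0\eta\lambda(F_{s-1})},\qquad\varphi(k_s)2^{-k_s}\le\frac1{s\,n_{s-1}} .$$
Then take $v$ so small that Lemma 5.4 applies and that $n_s=\lceil b/(s\eta^mv)\rceil$ satisfies $n_s>n_{s-1}$ and $\log n_s\le2\log(1/v)$.

Place a scaled copy of the configuration $E,B_1,\dots,B_\ell$ of Lemma 5.4 in each of the $b$ cubes. Let $F_s$ be the union of the copies of $E$. Then $\pi_s$ agrees with $\pi_{s-1}$ at level $k_s$, and its density is at most $\varphi(k_s)$. Hence $M_{\pi_s}\le\varphi$.

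On each of the $b\ell$ copies of the cubes $B_i$, choose a probability density under which $n_s$ independent points form an antichain with probability at least $1-1/s$. A uniform density on a thin enough neighbourhood of a section $x_1+\dots+x_d=\text{const}$ has this property. Let $\nu_s$ be the average of these $b\ell$ laws.

Let $\pi$ be the limit of the $\pi_s$ given by Lemma 5.1(b). It satisfies $M_\pi\le\varphi$ and is carried by $F=\bigcap F_s$. This set is null, since $\lambda(F_s)\le2^{-s}$. Put $p=\sum p_s\le\alpha$ and
$$\mu=(1-p)\pi+\sum_sp_s\nu_s,\qquad Y=\mathbf 1_{[X\notin F]}.$$
Statements 1 and 2 hold.

Now condition on $X=x\in F$, and take $n=n_s$. Let $R\subset F_{s-1}$ be the copy of the rectangle that Lemma 5.4 attaches to $x$ at stage $s$, and let $B\subset R$ be the corresponding copy of $B_i$. We have
$$\pi_s(R)\le\frac{\eta^dv}{bc_0\eta}\le\frac C{sn_s},\qquad\pi(R)\le\pi_s(R)+2d\varphi(k_{s+1})2^{-k_{s+1}}\le\frac C{sn_s}.$$
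The second bound holds because the boundary of $R$ lies in $2d$ dyadic slabs of width $2^{-k_{s+1}}$.

For $t<s$, the law $\nu_t$ does not charge $F_t\supset R$. Also $\nu_s(R\setminus B)=0$ and $n_s\sum_{t>s}p_t\le2^{-s}$. So, with probability $1-O(1/s)$, the observations in $R$ are exactly those drawn from the component of $\nu_s$ on $B$, and they form an antichain. Each of them is then an LNN of $x$ with label $1$. Their number is binomial, with mean
$$\frac{n_sp_s}{b\ell}\ge\frac s{v\ell}\ge\frac sC(\log n_s)^m .$$

On the other hand, an LNN with label $0$ is also an LNN within the subsample with label $0$. That subsample is drawn from $\pi$, and its size is at most $n_s$ and tends to infinity in probability. By Theorem 2.1(b), given $Y=0$, there are $O_{\mathbb P}((\log n_s)^m)$ such LNN. Hence $r_{n_s}(X)\to1$ in probability given $Y=0$. ■

## 5 Some technical lemmas

Let $Q_k(x)$ be the cube of level $k$ containing $x$. Two pairs *agree at level $k$* if they give the same law to $(Q_k(X),Y)$.

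**Lemma 5.1** *(a) Suppose that two pairs agree at level $k$, and let $\mu$ be either design. Their samples, test points included, can be coupled so that the responses and the cubes of level $k$ coincide, and so that the LNN of the test points have the same indices with probability at least $1-d(n+1)^2M_\mu(k)2^{-k}$.*

*(b) Let $k_s\uparrow\infty$. Consider a sequence of pairs with responses in $\{0,1\}$ and designs satisfying $M_\mu(k)\le k^2+2$ for all $k$. Suppose that the $s$-th and $(s+1)$-th pairs agree at level $k_{s+1}$. Then some weak limit point agrees with the $s$-th pair at level $k_{s+1}$, for every $s$.*

**Proof of Lemma 5.1** For (a), draw the cubes and responses first, and then the points. A dyadic slab of width $2^{-k}$ has mass at most $M_\mu(k)2^{-k}$. If no two of the $n+1$ points share a slab, the cubes determine the order in each coordinate, and hence the LNN.

For (b), take any weak limit point. A hyperplane $x_l=a$ has an open neighbourhood of mass at most $3(k^2+2)2^{-k}$ under every design in the sequence. It is therefore null in the limit. Thus dyadic cubes are continuity sets, and their masses pass to the limit. ■

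The next statement is the rising sun lemma of F. Riesz.

**Lemma 5.2** *Let $a,b\ge0$ be integrable on $\mathbb R$ and let $z>0$. If $O$ is the set of $s$ such that $\int_s^ta>z\int_s^tb$ for some $t>s$, then $\int_Ob\le z^{-1}\int a$.*

**Proof of Lemma 5.2** Let $G(t)=\int_{-\infty}^t(a-zb)$. The set $O$ is open. On each of its components, the value or limit of $G$ at the right end is at least that at the left end. Summing over the components gives $\int_O(a-zb)\ge0$. ■

**Lemma 5.3** *There is an absolute constant $\beta>0$ with the following property. Let $w:\mathbb R\to[0,M]$ vanish outside $[0,1]$, and write $w(I)=\int_Iw$. Let $I_i(x)$ be the dyadic interval of length $2^{-i}$ containing $x$, and let $I_i^+(x)$ be the next one. If $b(x)$ counts the $i\in\{1,\dots,k\}$ with $w(I_i^+(x))<w(I_i(x))/32$, then $\int we^{\beta b}\le5M$.*

**Proof of Lemma 5.3** Translate the dyadic grid by $\omega$, uniform on $[0,2)$. Call an interval $J$ of the translated grid *porous* if one of its eight equal parts has mass less than $w(J)/32$.

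With probability $1/2$, $I_i(x)\cup I_i^+(x)$ lies in a single translated interval $J$ of length $2^{2-i}$. In that case $I_i^+(x)$ contains one of the eight parts, so $J$ is porous if $i$ is counted by $b(x)$. For $j\in\{0,1,2\}$, let $p_j(x)$ count the $i\le k$ with $i\equiv j\pmod3$ for which the translated interval of length $2^{2-i}$ containing $x$ is porous. Then
$$b(x)\le2\,\mathbb E_\omega\big[p_0(x)+p_1(x)+p_2(x)\big].$$

By the Cauchy–Schwarz inequality, the sum of $\sqrt{w(J')|J'|}$ over the eight parts $J'$ of $J$ is at most $\sqrt{w(J)|J|}$. For porous $J$, this bound improves by the factor $\kappa=1/16+\sqrt{7/8}<1$. Fix $j$ and iterate, three levels at a time, past the last level counted by $p_j$. The initial intervals that meet $[0,1]$ have total length at most $5$, so
$$\sum_J\kappa^{-p_j(J)}\sqrt{w(J)|J|}\le5\sqrt M,$$
where $J$ runs over the final generation. Since $w(J)\le\sqrt M\sqrt{w(J)|J|}$, we obtain $\int w\kappa^{-p_j}\le5M$. Jensen's inequality, averaging over $\omega$ and $j$, gives the result with $\beta=\frac16\log(1/\kappa)$. ■

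**Lemma 5.4** *Let $0<\eta\le1/2$. For all small enough $v>0$, there are points $y_1,\dots,y_\ell$ with $\ell\le C/(v\log^m(1/v))$, open cubes $B_i=y_i+(0,\sigma)^d\subset(0,1)^d$, and a finite union $E\subset(0,1)^d$ of closed dyadic cubes, such that:*

1. *$2^{-d-5}\eta\le\lambda(E)\le1/2$, and $E$ meets no $B_i$;*
2. *for every $x\in E$ there is $i$ such that $R=R(y_i,x)$ contains $B_i$, meets no other $B_j$, and satisfies $\lambda(E\cap R)\le\eta^dv$.*

**Proof of Lemma 5.4** Let
$$S=\{z\in(0,1/2)^d:z_1\cdots z_d<v\},\qquad S'=\{z\in S:z_1\cdots z_d>(1-\eta)v\}.$$
Under Lebesgue measure on $(0,1/2)^d$, the product of the coordinates has density $\log^m(2^{-d}/t)/m!$. Hence $\lambda(S)\sim v\log^m(1/v)/m!$, and $\lambda(S')\ge\eta\lambda(S)/2$ for small $v$.

Take $\ell=\lfloor2^{-d-1}/\lambda(S)\rfloor$ independent uniform points $y_i$ in $(0,1/2)^d$, and set
$$E_0=\bigcup_i\Big((y_i+S')\setminus\bigcup_{j\ne i}(y_j+S)\Big).$$
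A fixed point lies in $\bigcup_{j\ne i}(y_j+S)$ with probability at most $2^d\ell\lambda(S)\le1/2$. Thus $\mathbb E\lambda(E_0)\ge\ell\lambda(S')/2\ge2^{-d-4}\eta$, while $\lambda(E_0)\le\ell\lambda(S)\le1/2$ always.

Fix a realization with $\lambda(E_0)\ge2^{-d-4}\eta$ and with no ties in any coordinate. The boundary of $E_0$ is null, so $E_0$ contains a finite union $E$ of closed dyadic cubes with at least half its measure. Choose $\sigma\le v/2$, smaller than all coordinate gaps between distinct $y_i$. Then $B_i\subset y_i+(S\setminus S')$. Since $E\cap(y_i+S)\subset y_i+S'$, statement 1 follows.

Let $x=y_i+z\in E$ with $z\in S'$, and let $R=R(y_i,x)$. Every coordinate of $z$ exceeds $v/2$, so $B_i\subset R$. If $B_j$ met $R$ for some $j\ne i$, the choice of $\sigma$ would force $y_i<y_j<x$. We would then have $x\in y_j+S$, which is excluded.

Finally, the interior of $R$ lies in $y_i+S$. A point $y_i+u$ of $E$ in this interior therefore has $u\le z$ and $\prod u_l>(1-\eta)\prod z_l$. This forces $u_l>(1-\eta)z_l$ for every $l$, and so $\lambda(E\cap R)\le\eta^dv$. ■
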